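# Optimal Coupled Resampling for Multilevel Particle Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multilevel particle filter estimates the filter of a discretely observed diffusion in $\mathbb R^d$ by running pairs of particle filters at successive discretization levels. With Euler's method and the original coupled resampling, a mean-square error of $\mathcal O(\varepsilon^2)$ costs $\mathcal O(\varepsilon^{-5/2})$, against $\mathcal O(\varepsilon^{-2}\log(\varepsilon)^2)$ when there are no data. In this paper the smallest worst-case cost attainable by any unbiased coupled resampling is determined. Over a fixed horizon it is of order $\varepsilon^{-2}\log(\varepsilon)^2$ if $d\le4$ and $\varepsilon^{-5/2+3/(d+2)}$ if $d\ge5$. It is attained by a new multigrid resampling, which takes $\mathcal O(N\log N)$ operations for $N$ particles. If the error must be controlled at all times, the optimal exponent for diffusions on a torus is $\max\{2,3-4/(d+2)\}$. The critical dimension is thus four over a fixed horizon and two uniformly in time.

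## 1 Introduction

A diffusion can rarely be simulated without discretizing time, and a smaller bias requires a smaller and more expensive step. Multilevel Monte Carlo [12, 16] lowers this expense by estimating the differences between consecutive step sizes from coupled pairs of paths. For Euler's method with step $h$, such a difference has variance $\mathcal O(h)$, which is called the forward rate. A mean-square error (MSE) of $\mathcal O(\varepsilon^2)$ then costs $\mathcal O(\varepsilon^{-2}\log(\varepsilon)^2)$ instead of $\mathcal O(\varepsilon^{-3})$.

When the diffusion is partially observed, the paths become particles and must be resampled. Jasra, Kamatani, Law and Zhou [19] introduced the multilevel particle filter (MLPF), in which the fine and coarse clouds are resampled with a maximal coupling of the indices (see also [8]). This step separates a fraction of order $\sqrt h$ of the pairs. The variance becomes $\mathcal O(\sqrt h)$ and the cost $\mathcal O(\varepsilon^{-5/2})$. Their paper ends by asking how this coupling compares with others, and whether some coupling retains the forward rate.

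Several partial answers have since appeared. Resampling by optimal transport was proposed in [18, 26] and a deterministic transform in [15], with numerical evidence for the gain. The forward rate was obtained for the asymptotic variance, as $N\to\infty$, when $d=1$ [3] or when transition densities can be evaluated [22]; the latter paper also has time-uniform versions. A lower bound for the maximal coupling alone is given in [4]. Other methods change the algorithm. They keep correction weights along whole paths [20], or replace resampling by a learned transport, which is analysed in [28] under hypotheses on the learning error and on propagation of chaos. An antithetic MLPF [21] is discussed in Section 4.2.

In this article the two questions of [19] are answered in every dimension. The answer has a simple heuristic. The fine and coarse weights differ by a total of order $\sqrt h$, so this fraction of the particles must change partner. A new partner is at distance at least of order $N^{-1/d}$, which suggests the variance rate
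$$h+\sqrt h\,N^{-2/d}.$$
The second term is invisible in a central limit theorem. At the finest level, where one would like $N\approx1/h$, it dominates exactly when $d>4$. It is proved below that no coupled resampling beats this rate, and a resampling that attains the resulting cost is constructed. Over long horizons an unstable signal drives partners apart until they are $N^{-1/d}$ from each other, and this leads to a second sharp exponent.

The construction combines matching over dyadic scales [1, 11] with couplings in which two martingales meet at a common point, as in [6]. The martingale property is what lets the variance bound pass through repeated resampling steps.

## 2 Set Up

Let $W$ be a $d$-dimensional Brownian motion and
$$dX_t=a(X_t)dt+b(X_t)dW_t,\qquad X_0=x_0\in\mathbb R^d .$$
The columns of $b$ are $b_1,\dots,b_d$. Data $y_1,y_2,\dots$ are recorded at integer times and are held fixed. The likelihood of $y_p$ given $X_p=x$ is $G_p(x)$. The following two assumptions are made throughout.

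**Assumption 2.1 (SDE properties).** The functions $a$ and $b$ are bounded, with bounded derivatives of all orders, and $bb^T$ is uniformly positive definite.

**Assumption 2.2 (Observation properties).** There is $g\ge1$ such that, for all $p$, $g^{-1}\le G_p\le g$ and the first and second derivatives of $G_p$ are bounded by $g$.

The test function $\varphi$ is bounded and Lipschitz. The model is called *periodic* if $a,b,G_p,\varphi$ have a common period in each coordinate. The state is then regarded as a point of the torus.

Write $X^x$ for the solution started at $x$, and $X^{l,x}$ for its Euler approximation with step $h_l=2^{-l}$ and the same $W$. Let $Q^l(x,\cdot)$ be the law of $X^{l,x}_1$, with $l=\infty$ denoting the exact solution. The predictors and filters are
$$\eta^l_1=Q^l(x_0,\cdot),\qquad\widehat\eta^{\,l}_p(\varphi)=\eta^l_p(G_p\varphi)/\eta^l_p(G_p),\qquad\eta^l_{p+1}=\widehat\eta^{\,l}_pQ^l .$$

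## 3 Multilevel Particle Filters

The class of algorithms is defined first. Two members of it are then constructed.

### 3.1 Coupled Resampling

Level $l\ge1$ carries $N=N_l$ pairs $(u^i_p,v^i_p)$, all started at $(x_0,x_0)$. Between observations a pair $(u,v)$ moves to $(X_1^{l,u},X_1^{l-1,v})$, each pair using a fresh Brownian motion. At time $p$ the weights are
$$w^i_1=\frac{G_p(u^i_p)}{\sum_jG_p(u^j_p)},\qquad w^i_2=\frac{G_p(v^i_p)}{\sum_jG_p(v^j_p)} .$$
The pairs are then replaced by $(u_p^{I^k},v_p^{J^k})$, $k\le N$. Let $\mathcal F_p$ and $\widehat{\mathcal F}_p$ contain everything simulated, at all levels, just before and just after this replacement.

**Definition 3.1.** A *coupled resampling* is any rule for drawing the indices such that, for all $i$,
$$\mathbb E[\#\{k:I^k=i\}\mid\mathcal F_p]=Nw^i_1,\qquad\mathbb E[\#\{k:J^k=i\}\mid\mathcal F_p]=Nw^i_2.\tag{1}$$

The rule may use the model, $\varphi$ and the whole past. The draws may be dependent, within a level or across levels. All couplings of multinomial, residual, stratified and systematic resampling are included.

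Level $0$ has only the $u$-particles, resampled subject to (1). Omitting the $v$-terms at that level, put
$$A_{l,n}=\frac1N\sum_i\{\varphi(u^i_n)-\varphi(v^i_n)\},\qquad\widehat A_{l,n}=\sum_i\{w_1^i\varphi(u^i_n)-w_2^i\varphi(v^i_n)\},$$
$$\mathrm{MSE}_n=\mathbb E\Big[\Big(\sum_{l=0}^LA_{l,n}-\eta_n^\infty(\varphi)\Big)^2\Big]+\mathbb E\Big[\Big(\sum_{l=0}^L\widehat A_{l,n}-\widehat\eta_n^{\,\infty}(\varphi)\Big)^2\Big].$$
The lower bounds use only the first term, which is also the filtering error when $y_n$ is uninformative.

The *cost* per observation is $\sum_lN_l/h_l$ plus the work spent on resampling. A family of MLPFs indexed by $\varepsilon$ is *regular* if $N_0\ge\dots\ge N_L$ and both $L$ and $N_L$ tend to infinity as $\varepsilon\to0$.

### 3.2 Multigrid Resampling

Fix a level and a time. Put $r^i=w^i_1-w^i_2$ and $r^\pm=\sum_i(r^i)_\pm\delta_{u^i}$. Both measures sit at the fine positions, and they have the same mass $m$.

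Let $K$ be the largest integer with $2^{Kd}\le N$. For $0\le k\le K$ and $z\in2^{-k}\mathbb Z^d$ define
$$P_k(x,z)=\prod_{j=1}^d(1-2^k|x_j-z_j|)_+ .$$
This Markov kernel rounds $x$ to a corner of its grid cell and preserves the mean. Since $P_k(\cdot,z)$ is multilinear on each cell of the next finer grid, $P_{k+1}P_k=P_k$.

Let $r_k=(r^+-r^-)P_k$, with positive and negative parts $r_k^\pm$, and set
$$\mu_K^\pm=r^\pm P_K,\qquad\mu_k^\pm=r_{k+1}^\pm P_k\quad(k<K),\qquad\nu_k=\mu_k^+\wedge\mu_k^- .$$
Then $\mu_k^+-\mu_k^-=r_k$, so $\mu_k^\pm-\nu_k=r_k^\pm$.

A *walk* of sign $\pm$ starts at $u^i$ with probability $(r^i)_\pm/m$. For $k=K,\dots,0$ it moves by $P_k$ to a node $z$, where it stops with probability $\nu_k(z)/\mu_k^\pm(z)$. Its *label* is $(k,z)$ if it stops there, and $\dagger$ if it never stops. By induction it visits node $z$ of grid $k$ with probability $\mu_k^\pm(z)/m$. The label $(k,z)$ therefore has probability $\nu_k(z)/m$ for both signs.

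**Multigrid resampling** draws the $N$ index pairs independently, as follows.

**a.** With probability $1-m$, draw $I$ proportionally to $w_1^i\wedge w_2^i$ and set $J=I$.

**b.** Otherwise draw a label. Let $I$ and $J$ be the starting indices of independent walks of signs $+$ and $-$, each conditioned to have this label.

The marginals are $w_1$ and $w_2$, so (1) holds. Step a is that of [19], where step b draws $I$ and $J$ independently.

Each grid has at most $2^dN$ occupied nodes, which are kept in a hash table. A conditioned walk is sampled backwards, and each node has at most $3^d$ predecessors on the next finer grid. The work is $\mathcal O(N\log N)$.

### 3.3 Transport Resampling

In the periodic case let $\rho$ be the distance on the torus and $\mathcal W_2$ the associated Wasserstein distance. **Transport resampling** draws the index pairs independently from a coupling of $w_1,w_2$ with
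$$\mathbb E[\rho(u^I,v^J)^2\mid\mathcal F_p]\le C\,\mathcal W_2\Big(\sum_iw_1^i\delta_{u^i},\sum_iw_2^i\delta_{v^i}\Big)^2+CN^{-2}.\tag{2}$$
This is an approximate form of the proposal in [18, 26]. It can be computed in $N^{1+o(1)}$ operations, as follows.

Decrease the weights to multiples of $N^{-3}$ with total $1-N^{-2}$, and couple the remainders independently. For each $k\le\lceil\log_2N\rceil$, take a fine and a coarse copy of the occupied dyadic cubes of generation $k$. Add free arcs from the fine particles to their cubes, and from the coarse cubes to their particles. Add an arc of cost $4^{-k}$ from each fine cube to each equal or touching coarse cube of its generation.

There are $\mathcal O(N\log N)$ arcs, and the cheapest route from $u^i$ to $v^j$ has cost of order $\rho(u^i,v^j)^2+N^{-2}$. Following a minimum-cost flow at random thus gives (2). After scaling, the data are polynomially bounded integers, and for such data the flow can be found in time almost linear in the number of arcs [7].

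## 4 Theoretical Results

For $\psi\in C_b^2$, let $\Gamma_\psi(x)$ be the matrix with $(k,j)$ entry $\nabla\psi(x)\cdot(\nabla b_j\,b_k)(x)$. The next assumption is used only for lower bounds at a given time $n\ge2$. It is verified for a model in each dimension in Section 5.1.

**Assumption 4.1 (Non-degeneracy).** The function $\varphi$ is in $C_b^2$, and there is a point $x_*$ such that:

(i) $\Gamma_\varphi(x_*)\ne0$ and $\Gamma_{G_{n-1}}(x_*)\ne0$;

(ii) the random vector $\nabla_x[\varphi(X_1^x)]$ has a non-singular covariance at $x=x_*$;

(iii) $\liminf_lh_l^{-1}|\eta_2^l(\varphi)-\eta_2^\infty(\varphi)|>0$.

### 4.1 Main Results

The two complexity theorems come first. The variance bounds on which they rest follow in Section 4.2 and are proved in the appendices.

| CASE | Fixed horizon: $\mathcal C(\varepsilon)$ | All times: exponent $\theta_d$ |
|---|---|---|
| $d\le2$ | $\varepsilon^{-2}\log(\varepsilon)^2$ | $2$ |
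| $d=3,4$ | $\varepsilon^{-2}\log(\varepsilon)^2$ | $3-4/(d+2)$ |
| $d\ge5$ | $\varepsilon^{-5/2+3/(d+2)}$ | $3-4/(d+2)$ |

*Table 1: The optimal cost over all coupled resamplings.*

**Theorem 4.1 (Fixed horizon).**

(a) *For every $n$ there is a regular family, using multigrid resampling, with $\mathrm{MSE}_n=\mathcal O(\varepsilon^2)$ and cost $\mathcal O(\mathcal C(\varepsilon))$.*

(b) *Let $n=2$ and assume 4.1. Every regular family with $\mathrm{MSE}_n=\mathcal O(\varepsilon^2)$, whatever its coupled resampling, has cost at least $c\,\mathcal C(\varepsilon)$ for some $c>0$ and all small $\varepsilon$. The same holds for any $n\ge2$ if (iii) is replaced by $h_L=\mathcal O(\varepsilon)$.*

*Proof.* (a) The levels are run independently. By Theorem 4.3 and (10),
$$\mathrm{MSE}_n\lesssim h_L^2+\frac1{N_0}+\sum_{l=1}^L\frac{B(h_l,N_l)}{N_l}+\Big(\sum_{l=1}^L\frac1{N_l}\Big)^2.\tag{3}$$
Choose $L$ with $\varepsilon\le h_L<2\varepsilon$, and
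$$N_l=\big\lceil L\varepsilon^{-2}h_l+L^2\varepsilon^{-1}+\varepsilon^{-3d/(2d+4)}(h_l/\varepsilon)^{1/2}\big\rceil .$$
Then $\sum h_l/N_l\lesssim\varepsilon^2$, $\sum1/N_l\lesssim\varepsilon$, $N_l\ge L^2/h_l$ and $\log N_l\lesssim L$. If $d\le4$, it follows that $B(h_l,N_l)\lesssim h_l$. If $d\ge5$, the additional terms satisfy $h_l^{1/2}N_l^{-1-2/d}\le\varepsilon^2(\varepsilon/h_l)^{1/d}$, which sums to $\mathcal O(\varepsilon^2)$. Hence (3) is $\mathcal O(\varepsilon^2)$. The cost is of order at most
$$\sum_lN_l(h_l^{-1}+L)\lesssim L^2\varepsilon^{-2}+\varepsilon^{-1-3d/(2d+4)}\asymp\mathcal C(\varepsilon).$$

(b) By (6) and Theorem 4.4(a),
$$\sum_{l=l_*}^L\big(h_lN_l^{-1}+h_l^{1/2}N_l^{-1-2/d}\big)\lesssim\varepsilon^2.\tag{4}$$
As $N_l$ is non-increasing, $1/N_l\lesssim\varepsilon^2/h_l$ for every $l$. By (1),
$$\mathbb EA_{l,2}=\mathbb E\sum_i\{w_1^iQ^l\varphi(u_1^i)-w_2^iQ^{l-1}\varphi(v_1^i)\}.$$
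These are ratio estimators from i.i.d. samples, so each has bias $\mathcal O(1/N_l)$. Condition (iii) now gives $h_L\lesssim\varepsilon+\varepsilon^2/h_L$, that is, $h_L\lesssim\varepsilon$.

The rest of the proof uses only this and (4). The Cauchy–Schwarz inequality gives $\sum N_l/h_l\gtrsim\varepsilon^{-2}(L-l_*)^2$. Also, some level has $h_l\asymp\varepsilon$, and there (4) forces $N_l/h_l\gtrsim\varepsilon^{-1-3d/(2d+4)}$. $\square$

**Theorem 4.2 (All times).** *Let $\zeta>0$.*

(a) *For every periodic model there is a regular family, using transport resampling, with $\sup_n\mathrm{MSE}_n=\mathcal O(\varepsilon^2)$ and cost $\mathcal O(\varepsilon^{-\theta_d-\zeta})$.*

(b) *There is a periodic model, with constant $b$, such that the following holds for almost every data record. Every regular family with $\sup_n\mathrm{MSE}_n=\mathcal O(\varepsilon^2)$, whatever its coupled resampling, has cost at least $c\,\varepsilon^{-\theta_d+\zeta}$ for small $\varepsilon$.*

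*Proof.* (a) By Theorem 4.3(b), the bound (3) holds uniformly in $n$. Take $L$ as before and $N_l=\lceil L^2(\varepsilon^{-2}h_l+\varepsilon^{1-\theta_d})\rceil$. Since $(\theta_d-1)(1+2/(d\vee2))=2$, the bound is $\mathcal O(\varepsilon^2)$. Simulation costs $\mathcal O(L^3\varepsilon^{-\theta_d})$ and resampling costs $\varepsilon^{-2-o(1)}$.

(b) Take the model of Theorem 4.4(b). The variance of level $0$ at time $1$ forces $N_0\gtrsim\varepsilon^{-2}$. The predictor estimate at time $1$ has mean $\eta_1^L(\varphi)$, so $h_L\lesssim\varepsilon$. At a level with $h_l\asymp\varepsilon$, either $N_l\gtrsim\varepsilon^{-d}$ or $\varepsilon^\zeta N_l^{-1-2/d}\lesssim\varepsilon^2$. In both cases $N_l/h_l\gtrsim\varepsilon^{-3+4/(d+2)+\zeta}$. $\square$

In particular, for $d\ge7$ no coupled resampling makes the cost $\mathcal O(\varepsilon^{-5/2})$ of [19] uniform in time for all periodic models.

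### 4.2 Variance of the Increments

Fix $l\ge1$ and write $h=h_l$, $N=N_l$.

**Theorem 4.3.** *Let $N\ge1/h$. In the two cases below, the error of $A_{l,n}$ as an estimator of $(\eta_n^l-\eta_n^{l-1})(\varphi)$ can be written $\mathcal M+\mathcal R$, where*
$$\mathbb E\mathcal M=0,\qquad\mathbb E\mathcal M^2\le C\,B(h,N)/N,\qquad\mathbb E\mathcal R^2\le C/N^2 .$$
*The same holds for $\widehat A_{l,n}$ and the filters.*

(a) *For multigrid resampling, $C$ may depend on $n$, and*
$$B(h,N)=\begin{cases}h,&d\le3,\\h+N^{-1}\log(N)^2,&d=4,\\h+\sqrt h\,N^{-2/d},&d\ge5.\end{cases}\tag{5}$$

(b) *For transport resampling in a periodic model, $C$ does not depend on $n$, and $B(h,N)=h+N^{-2/(d\vee2)}\log N$.*

Put $\mathcal V_{l,n}=\mathbb E\operatorname{var}(A_{l,n}\mid\widehat{\mathcal F}_{n-1})$. The levels are conditionally independent given $\widehat{\mathcal F}_{n-1}$, so
$$\mathrm{MSE}_n\ge\sum_l\mathcal V_{l,n}.\tag{6}$$

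**Theorem 4.4.** *The following bounds hold for every coupled resampling, with constants $c,C,l_*$ that do not depend on it.*

(a) *Assume 4.1(i)–(ii). For $l\ge l_*$ and $N\ge2$,*
$$N\mathcal V_{l,n}\ge c\,(h+\sqrt h\,N^{-2/d}).$$

(b) *Given $\zeta>0$, the parameters of the model in Section 5.2 can be chosen so that, for $l\ge l_*$, one has $|\eta_1^l(\varphi)-\eta_1^\infty(\varphi)|\ge ch$ and*
$$\sup_nN\mathcal V_{l,n}\ge c\,h^\zeta N^{-2/d}\qquad\text{whenever }C\le N\le ch^{-d}.$$

For $d\ge5$, retaining the forward rate over a fixed horizon therefore takes of order $h^{-d/4}$ particles, and this many suffice.

Antithetic paths do not remove the obstruction. The filter of [21] uses the truncated Milstein scheme of [13] with three clouds: fine $u$, antithetic $\bar u$ and coarse $v$. Its increment averages $\frac12\varphi(u)+\frac12\varphi(\bar u)-\varphi(v)$.

**Proposition 4.1.** *Assume 4.1(ii), and that $\Gamma_{G_1}(x_*)$ is not symmetric. For any resampling of the three clouds that satisfies (1) for each of them,*
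$$N\mathcal V_{l,2}\ge c\sqrt h\,N^{-4/d}-Ch\qquad(l\ge l_*,\ N\ge2).$$

If $d\ge9$, $h\asymp\varepsilon$ and $N\le\varepsilon^{-1-o(1)}$, this gives $\mathcal V_{l,2}\gg\varepsilon^2$. The cost $\mathcal O(\varepsilon^{-2}\log(\varepsilon)^2)$ deduced from Theorem 4.1 of the preprint [21] therefore cannot hold for all models with non-commuting noise. That rate is described as empirical in [17].

## 5 Examples

### 5.1 Non-Degenerate Models

Let $x_0=0$, $a=0$, $S(x)=1+2\theta\cos x$, and
$$b(x)=\operatorname{diag}(S(x_1)^{1/2},1,\dots,1),\qquad G_p(x)=1+\theta'\cos x_1,\qquad\varphi(x)=\sum_j\cos x_j,$$
with $\theta,\theta'>0$ small. Assumption 4.1(i) holds at $x_*=(\pi/2,0,\dots,0)$. The coordinates of the gradient in (ii) are independent and each takes both signs, so (ii) holds.

For (iii) only the first coordinate matters. Let $f(t,x)=\mathbb E[\cos X_2\mid X_t=x]$. When $\theta'=0$, the expansion of [27] gives the weak error $c(\theta)h+\mathcal O(h^2)$, where
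$$c(\theta)=-\frac18\int_0^2\mathbb E\big[S(S''f''+2S'f''')(t,X_t)\big]dt=\frac\theta4(1-2e^{-1}+e^{-4})+o(\theta).$$
The second equality uses $X=W$ and $f=e^{-(2-t)/2}\cos x$ at $\theta=0$. By (8), a non-zero $\theta'$ changes the weak error by $\mathcal O(\theta'h)$. So (iii) holds if first $\theta$ and then $\theta'$ is taken small.

For Proposition 4.1, keep $a$ and $\varphi$ and take $b=\operatorname{diag}(1,1+\theta\sin x_1,1,\dots,1)$, $G_1=2+\cos x_2$ and $G_2=1$. At $x_*=(0,\pi/2,0,\dots,0)$ the $(1,2)$ and $(2,1)$ entries of $\Gamma_{G_1}$ are $-\theta$ and $0$. Condition (ii) holds for small $\theta$ by continuity.

### 5.2 An Unstable Signal

The parameters are $\lambda\ge1$ and $R\ge4$, and all functions have period $4R$. Put $\Lambda=e^\lambda$, $\sigma^2=2\lambda/(\Lambda^2-1)$ and $\mathcal N=[-1/\Lambda,1/\Lambda]^d$. Fix a smooth $4$-periodic function $\bar a$ with $\bar a(x)=x$ on $[-1,1]$. The coordinates of the signal start at $0$ and solve, independently,
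$$dX_t=\lambda R\,\bar a(X_t/R)\,dt+\sigma\,dW_t .$$

Let $G$ be smooth, with $\Lambda^{-d}\le G\le1$, $G=1$ on $\mathcal N$ and $G=\Lambda^{-d}$ outside $2\mathcal N$. Each observation is $1$ with probability $G(X_p)/2$, and $0$ otherwise. Almost every record contains arbitrarily long runs of ones, and only such records are considered.

Finally $\varphi(x)=\sum_j\varphi_0(x_j)$. Here $\varphi_0$ is the periodic extension of a fixed smooth even function, supported on $[-1,1]$ and strictly decreasing on $[0,1]$.

## 6 Conclusions

The loss of rate in [19] can be removed by a better coupled resampling when $d\le4$. In higher dimensions it can be reduced, to an exponent that no coupled resampling improves. Requiring accuracy at all times lowers the critical dimension to two.

The lower bounds concern the class of Section 3.1. They do not apply to methods that keep unequal weights after resampling or that create new particle positions. The constants in Theorem 4.1 depend on the horizon, as in [19], and it is open whether they are uniform for contractive signals. The algorithms have not been tested numerically, and the flow algorithm of Section 3.3 is of theoretical rather than practical interest.

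## A Set Up

### A.1 Basic Notations

The constants implied by $\lesssim$ never depend on $l$, $N$, the grid index $k$ or a starting point. Except in the periodic case they may depend on the horizon. The $\mathbb L_q$ norm is $\|\cdot\|_q$. For a function $F$ of a pair, put $\langle F\rangle_p=N^{-1}\sum_iF(u_p^i,v_p^i)$.

On $\mathbb R^d$ let
$$\rho(u,v)=|u-v|\wedge1,\qquad\chi(z)=z/(1\vee|z|),\qquad V(x)=V_\kappa(x)=e^{\kappa|x|},$$
where $\kappa\ge0$. Constants may depend on $\kappa$. For a locally Lipschitz vector field put $[f]_\kappa=\operatorname{ess\,sup}(|f|+|\nabla f|)/V_\kappa$. Then
$$|\chi(z)-z|\le|z|^2,\qquad|f(x)-f(x')|\le[f]_\kappa\,\rho(x,x')\{V(x)+V(x')\}.$$

The following facts are standard [23, 24]. For $t\le1$, the derivatives of $x\mapsto X_t^x$ have bounded moments of all orders, and $X^{l,x}_t-x$ has bounded exponential moments for $l\le\infty$. Also $\|\sup_{t\le1}|X_t^{l,x}-X_t^x|\|_q\lesssim\sqrt h$, which improves to $h$ for constant $b$. For $(u',v')=(X_1^{l,u},X_1^{l-1,v})$, Hölder's inequality then gives
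$$\mathbb EV(u')\lesssim V(u),\qquad\mathbb E[\rho(u',v')^2V(u')]\lesssim\{h+\rho(u,v)^2\}V(u).\tag{7}$$

For $t\in[1/2,1]$ the density of $X_t^x$ has Gaussian upper and lower bounds [2]. The densities $q^l$ of $Q^l$ satisfy [14]
$$|q^l(x,x')-q^\infty(x,x')|\le Ch_le^{-c|x-x'|^2}.\tag{8}$$
So the $q^l$ are uniformly bounded. On the torus they are also uniformly bounded below, and $q^l/q^\infty=e^{\mathcal O(h_l)}$.

### A.2 Feynman–Kac Formulae

Fix a level, possibly $\infty$. For the chain with kernel $Q^l$ and for $p\le n$, define
$$\mathcal Q_pf(x)=\mathbb E\Big[f(X_n)\prod_{q=p}^nG_q(X_q)\Bigm|X_p=x\Big],\qquad\Phi_p(\mu)=\frac{\mu(\mathcal Q_p\varphi)}{\mu(\mathcal Q_p1)},\qquad H_p=\frac{\mathcal Q_p1}{\eta_p(\mathcal Q_p1)}.$$
Let $\eta_p^N$ be the empirical predictor of a bootstrap filter with multinomial resampling. There is $\gamma\in(0,1)$ such that, for bounded measurable $\varphi$ and $f$,
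$$H_p\asymp1,\qquad|\Phi_p(\mu)-\Phi_p(\mu')|\lesssim\gamma^{n-p}\|\varphi\|_\infty\|\mu-\mu'\|_{\rm tv},\qquad\|(\eta_p^N-\eta_p)(f)\|_4\lesssim\frac{\|f\|_\infty}{\sqrt N}.\tag{9}$$
With constants depending on $n$, this needs only Assumption 2.2. For transition densities bounded above and below, as in the periodic case, the constants do not depend on $n$ [10, Chapters 4 and 7]. Replacing one kernel at a time and using (8) gives, with the same uniformity,
$$\|\eta_n^l-\eta_n^\infty\|_{\rm tv}+\|\widehat\eta_n^{\,l}-\widehat\eta_n^{\,\infty}\|_{\rm tv}\lesssim h_l.\tag{10}$$

## B Estimates for Diffusion Processes

For a vector field $f$ let $T_tf(x)=\mathbb E[(\nabla X_t^x)^Tf(X_t^x)]$, and put $T=T_1$. The first lemma says that the Euler error, although of size $\sqrt h$, is centred up to $\mathcal O(h)$.

**Lemma B.1.** *If $[f]_\kappa\le1$, then $[Tf]_\kappa\lesssim1$ and*
$$|\mathbb E[(X_1^{l,x}-X_1^x)\cdot f(X_1^x)]|\lesssim hV(x).$$

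*Proof.* By mollification $f$ may be taken smooth, with all derivatives $\mathcal O(V)$. Differentiating under the expectation gives $[T_tf]_\kappa\lesssim1$ for $t\le1$.

In $\nabla^2T_tf$, second derivatives of $f$ occur only in terms $\mathbb E[Y\,\nabla\psi(X_t)\cdot\partial_jX_t]$. Here $\psi$ is an entry of $\nabla f$, and $Y$ is a product of entries of $\nabla X_t$. Now $\partial_jX_t$ is the Malliavin derivative of $X_t$ in the adapted direction $k_s=t^{-1}b(X_s)^{-1}\partial_jX_s$. Integration by parts [24] turns the term into
$$\mathbb E\Big[\psi(X_t)\Big(Y\int_0^tk_s\cdot dW_s-\int_0^tD_sY\cdot k_s\,ds\Big)\Big].$$
Hence $|\nabla^2T_tf|\lesssim t^{-1/2}V$.

Let $e_t=X_t^l-X_t$, using the continuous Euler scheme. Let $\tau$ be the last grid time before $t$, and put $b_0=a$, $dW^0=dt$. Then
$$de_t=\sum_{j=0}^d\{\nabla b_j(X_t)e_t+R_t^j\}dW_t^j,\qquad R^j_t=b_j(X_\tau^l)-b_j(X_t)-\nabla b_j(X_t)e_t .$$
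In every $\mathbb L_q$, both $e_\tau$ and $X_t-X_\tau$ are $\mathcal O(\sqrt h)$, while $e_t-e_\tau$ is $\mathcal O(h)$. By Taylor's formula, $R_t^j=b_j(X_\tau)-b_j(X_t)+\mathcal O(h)$.

The function $e\cdot T_{1-t}f(x)$ is linear in $e$, and it solves the backward equation of the system $(X,e)$ with the $R^j$ removed. Itô's formula therefore gives
$$\mathbb E[e_1\cdot f(X_1)]=\sum_{j=0}^d\int_0^1\mathbb E[R_t^j\cdot F_j(t,X_t)]\,dt,$$
where $F_0=T_{1-t}f$ and $F_j=(\nabla T_{1-t}f)b_j$ for $j\ge1$. These satisfy $|F_j|\lesssim V$ and $|\nabla F_j|\lesssim(1-t)^{-1/2}V$.

Replacing $F_j(t,X_t)$ by $F_j(t,X_\tau)$ changes the integrand by $\mathcal O(h(1-t)^{-1/2}V(x))$. After this replacement, conditioning on the past at time $\tau$ shows that the integrand is $\mathcal O(hV(x))$. Integration over $t$ finishes the proof. $\square$

**Lemma B.2.** *If $[f]_\kappa\le1$ and $(u',v')=(X_1^{l,u},X_1^{l-1,v})$, then*
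$$|\mathbb E[\chi(u'-v')\cdot f(u')]-\chi(u-v)\cdot Tf(u)|\lesssim\{h+\rho(u,v)^2\}V(u).$$

*Proof.* Both terms on the left are $\mathcal O(V(u))$, so assume $|u-v|\le1$. Replacing $\chi(u'-v')$ by $u'-v'$, and $f(u')$ by $f(X_1^u)$, causes an error of the stated order. Write
$$u'-v'=(u'-X_1^u)+(X_1^u-X_1^v)-(v'-X_1^v).$$
The middle term is $\nabla X_1^u(u-v)+\mathcal O(|u-v|^2)$ and produces $(u-v)\cdot Tf(u)$. Lemma B.1 bounds the contribution of the first term. It also bounds that of the last, once $f(X_1^u)$ is replaced by $f(X_1^v)$, which costs $\mathcal O(\sqrt h\,|u-v|V(u))$. $\square$

The next lemma serves the lower bounds. Conditioning on the coarse increments is an idea of Clark and Cameron [9].

**Lemma B.3.** *Let $\psi\in C_b^2$ with $\Gamma_\psi(x_*)\ne0$. Let $\mathcal N$ be a ball centred at $x_*$ and $\mathcal K$ a compact set. There are $c>0$ and $l_*$ such that, for $l\ge l_*$ and $x\in\mathcal K$, the following holds. For some $\sigma$-field $\mathcal G$ containing the coarse Brownian increments, $X=X_1^{l,x}$ and a conditionally independent copy $\widetilde X$ given $\mathcal G$ satisfy*
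$$\mathbb P\big(X,\widetilde X\in\mathcal N,\ |\psi(X)-\psi(\widetilde X)|\ge c\sqrt h\big)\ge c.$$
*The same holds for the truncated Milstein scheme if $\Gamma_\psi(x_*)$ is not symmetric.*

*Proof.* First run the fine and coarse schemes from a common point $x'$, for a time $t\le1/2$ that is a multiple of $2h$. Let $e_m$ be their difference after $m$ coarse steps, and $\xi_m,\bar\xi_m$ the two fine increments in the next coarse step. By Taylor's formula,
$$e_{m+1}=e_m+\sum_{j,k}(\nabla b_j\,b_k)(X^{l,x'}_{2mh})\,\xi_m^k\bar\xi_m^j+R_m,$$
$$\|R_m\|_4\lesssim\sqrt h\|e_m\|_4+h^{3/2},\qquad\|\mathbb E[R_m\mid\text{past}]\|_4\lesssim h\|e_m\|_4+h^{3/2}.$$
The Burkholder and Grönwall inequalities give $\|e_m\|_4\lesssim\sqrt{ht}$, and then $\|\sum_mR_m\|_4\lesssim t\sqrt h$. Both paths are within $\mathcal O(\sqrt t)$ of $x'$ in $\mathbb L_4$. So, in $\mathbb L_2$,
$$\psi(X_t^{l,x'})-\psi(X_t^{l-1,x'})=\sum_m\xi_m^T\Gamma_\psi(x')\bar\xi_m+\mathcal O(t\sqrt h).$$

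Apply this on $[1-t,1]$, conditionally on $x'=X_{1-t}^{l,x}$. Let $\mathcal G$ be generated by $W$ up to time $1-t$ and by the coarse increments. The coarse term is common to both copies. Up to $\mathcal O(t\sqrt h)$, the difference $\psi(X)-\psi(\widetilde X)$ is thus a sum of $t/(2h)$ i.i.d. centred variables.

Each summand is linear in $\Gamma=\Gamma_\psi(x')$. It is non-zero when $\Gamma\ne0$, because $\xi^T\Gamma\bar\xi$ is then not a function of $\xi+\bar\xi$. Its $\mathbb L_2$ and $\mathbb L_4$ norms are therefore both of order $h|\Gamma|$. By the Paley–Zygmund inequality, for $x'$ near $x_*$ the sum exceeds $c_1\sqrt{ht}$ in modulus with probability at least $c_1$, where $c_1$ does not depend on $t$.

Fix a dyadic $t$ so small that, outside an event of probability $c_1/2$, the error is below $c_1\sqrt{ht}/2$ and both copies end in $\mathcal N$. The Gaussian lower bound and strong convergence show that $x'$ is near $x_*$ with probability bounded below. This proves the claim for Euler's method.

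For the truncated Milstein scheme, $\xi^k\bar\xi^j$ becomes $(\xi^k\bar\xi^j-\xi^j\bar\xi^k)/2$. So $\Gamma$ is replaced by its antisymmetric part, and the rest is unchanged. $\square$

## C $\mathbb L_2$-Error

### C.1 Reduction to the Distance Between Partners

**Lemma C.1.** *Suppose the index pairs are drawn independently from a coupling of the weights. Then the decomposition in Theorem 4.3 holds with $h+\max_{p\le n}\mathbb E\langle\rho^2\rangle_p$ in place of $B$. In the periodic case the constants do not depend on $n$.*

*Proof.* It suffices to treat the filter, as $G_n=1$ gives the predictor. Each cloud on its own is a multinomial bootstrap filter. For one cloud, let $\mu_p=\mathbb E[\eta_p^N\mid\mathcal F_{p-1}]$. Its error telescopes to $\sum_{p=1}^n\{\Phi_p(\eta_p^N)-\Phi_p(\mu_p)\}$.

Put $D_p(x)=H_p(x)\{\Phi_p(\delta_x)-\widehat\eta_n(\varphi)\}$. Then $\|D_p\|_\infty\lesssim\gamma^{n-p}$, $\eta_p(D_p)=0$ and $\eta_p(H_p)=1$. Hence
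$$\Phi_p(\mu)-\widehat\eta_n(\varphi)=\frac{\mu(D_p)}{\mu(H_p)}=\mu(D_p)-\frac{(\mu-\eta_p)(D_p)\,(\mu-\eta_p)(H_p)}{\mu(H_p)}.$$
For $\mu=\eta_p^N$ or $\mu_p$, the last term has $\mathbb L_2$ norm $\mathcal O(\gamma^{n-p}/N)$ by (9). These terms, for both clouds, form $\mathcal R$. What remains is
$$\mathcal M=\sum_p\{\langle F_p\rangle_p-\mathbb E[\langle F_p\rangle_p\mid\mathcal F_{p-1}]\},\qquad F_p(u,v)=D_p^l(u)-D_p^{l-1}(v),$$
and $\mathbb E\mathcal M^2\le N^{-1}\sum_p\mathbb E\langle F_p^2\rangle_p$.

For $p<n$ one has $D_p^\infty=G_pQ^\infty(D_{p+1}^\infty)/\eta_p^\infty(G_p)$. The integration by parts in Lemma B.1 gives $|\nabla Q^\infty f|\lesssim\|f\|_\infty$. So $D_p^\infty$ has Lipschitz constant $\mathcal O(\gamma^{n-p})$, and this is immediate for $p=n$.

Next, $\|D_p^l-D_p^\infty\|_\infty\lesssim h(n-p+1)$ by (8) and (10). In the periodic case this uses $\mathcal Q_p^l=e^{\mathcal O(h(n-p))}\mathcal Q_p^\infty$ when $h(n-p)\le1$, and is trivial otherwise. The same norm is also $\mathcal O(\gamma^{n-p})$. Therefore $F_p^2\lesssim\gamma^{n-p}\{\rho^2+h(n-p+1)\}$, and summation gives the result. $\square$

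### C.2 Results for Multigrid Resampling

For the resampling at time $p$, define
$$\Delta=4^{-K}\sum_i|r^i|V(u^i)+\sum_{k=0}^K4^{-k}\sum_zV(z)|r_k(z)|.$$

**Lemma C.2.** *Conditionally on $\mathcal F_p$, and for every vector field $f$,*
$$\mathbb E[\rho(u^I,u^J)^2\{V(u^I)+V(u^J)\}]\lesssim\Delta,\qquad|\mathbb E[\chi(u^I-u^J)\cdot f(u^I)]|\lesssim[f]_\kappa\Delta .$$

*Proof.* Only step b contributes. Let $Z^\pm$ be the final positions of the two walks. Put $Y=4^{-k}V(z)$ on the label $(k,z)$, put $Y=V(Z^+)+V(Z^-)$ on $\dagger$, and put $Y=0$ in step a.

The label $(k,z)$ has overall probability $\nu_k(z)\le\mu_k^+(z)$. On $\dagger$ the laws of $Z^\pm$ are $r_0^\pm$. Since $P_kV\lesssim V$, it follows that $\mathbb EY\lesssim\Delta$. A walk on grid $k$ is within $\sqrt d\,2^{-k}$ of its start, and this gives the first bound.

Each walk is a stopped martingale, and step b leaves the law of each walk unchanged. Hence
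$$\Xi=(Z^--u^J)\cdot f(u^J)-(Z^+-u^I)\cdot f(u^I)$$
has mean zero on step b. On the label $(k,z)$ one has $Z^+=Z^-=z$, so
$$\chi(u^I-u^J)\cdot f(u^I)-\Xi=\{\chi(u^I-u^J)-(u^I-u^J)\}\cdot f(u^I)+(z-u^J)\cdot\{f(u^I)-f(u^J)\}.$$
This is $\mathcal O([f]_\kappa Y)$. On $\dagger$, each term on the left is separately of that order. $\square$

Let $\xi^i=Nr^i$, and let $\bar G_1,\bar G_2$ be the averages of $G_p$ over the two clouds. Then
$$\xi^i=\frac{G_p(u^i)-G_p(v^i)}{\bar G_2}-G_p(u^i)\frac{\bar G_1-\bar G_2}{\bar G_1\bar G_2}.\tag{11}$$

As in [19, Appendix D], pairs that have never been separated are treated apart from the others. Give each pair a mark $\iota\in\{0,1\}$, initially $0$. A new pair has mark $0$ exactly when $I=J$ and pair $I$ has mark $0$.

**Lemma C.3.** *Let $N\ge1/h$. For all $p$ and $\kappa$, and any random variable $Y$ with values in $[0,1]$,*
$$\mathbb E[Y\langle V\rangle_p]\lesssim\mathbb EY+h,\qquad\mathbb E\langle(1-\iota)\rho^2V\rangle_p\lesssim h,\qquad\mathbb E\langle\iota V\rangle_p+\mathbb E\langle|\xi|V\rangle_p\lesssim\sqrt h.$$
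*Here $V$ is evaluated at the fine particle.*

*Proof.* The weights are at most $g^2/N$, so (7) gives $\mathbb E[\langle V\rangle_{p+1}\mid\mathcal F_p]\lesssim\langle V\rangle_p$. The conditional variance is $\mathcal O(\langle V^2\rangle_p/N)$. By induction $\langle V\rangle_p\le C+Z$, with $\mathbb EZ^2\lesssim1/N\le h$. The first bound follows from $Z\le1+Z^2$.

The second bound follows by induction from (7) and $\mathbb P(I=J=i\mid\mathcal F_p)\le g^2/N$.

Suppose now that $\mathbb E\langle\iota V\rangle_p\lesssim\sqrt h$. The second bound and the Cauchy–Schwarz inequality give $\mathbb E\langle\rho V\rangle_p\lesssim\sqrt h$. By (11), $|\xi^i|\lesssim\rho(u^i,v^i)+\langle\rho\rangle_p$, so the first bound yields $\mathbb E\langle|\xi|V\rangle_p\lesssim\sqrt h$. Finally $\mathbb P(I=i,J\ne i\mid\mathcal F_p)=(r^i)_+$, so
$$\mathbb E\langle\iota V\rangle_{p+1}\lesssim\mathbb E\langle\iota V\rangle_p+\mathbb E\langle|\xi|V\rangle_p.$$
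This closes the induction. $\square$

For $s=2^{-k}$ with $0\le k\le K$, call vector fields $(f_z)_{z\in s\mathbb Z^d}$ an *$(s,\kappa)$-family* if $\sum_ze^{|z|}|f_z|\le V_\kappa$ and every finite signed sum satisfies $[\sum\pm f_z]_\kappa\le1/s$. With $B$ as in (5), put
$$\mathcal E(s)=\frac Bs+\Big(\frac h{Ns^d}\Big)^{1/2}+(B\sqrt h)^{1/2}\min\big\{1,(\sqrt h\,Ns^d)^{-1/2}\big\}.$$

**Proposition C.1.** *Let $N\ge1/h$. For all $p$ and $\kappa$, uniformly in $s$ and in the $(s,\kappa)$-family,*
$$\mathbb E\langle\rho^2V\rangle_p\lesssim B,\qquad\mathbb E\sum_z|\langle\chi(u-v)\cdot f_z(u)\rangle_p|\lesssim\mathcal E(s).\tag{12}$$

Together with Lemma C.1, this proves Theorem 4.3(a).

*Proof.* At time $0$ take $G_0=1$. All partners coincide, so (12) is trivial. Assume (12) at time $p$, for every $\kappa$.

**Step 1: $\mathbb E\Delta\lesssim B$.** Put
$$Y_k=\sum_zV(z)\,\big|\langle\{G_p(u)-G_p(v)\}P_k(u,z)\rangle_p\big| .$$
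One has $G_p(u)-G_p(v)=\chi(u-v)\cdot\nabla G_p(u)+\mathcal O(\rho^2)$. The fields $V(z)P_k(\cdot,z)\nabla G_p$ are a bounded multiple of a $(2^{-k},\kappa+1)$-family. So $\mathbb EY_k\lesssim\mathcal E(2^{-k})$ by (12).

Since $\sum_zP_k(\cdot,z)=1$, the bounded variable $|\bar G_1-\bar G_2|$ is at most $Y_k$. By (11) and Lemma C.3,
$$\mathbb E\sum_zV(z)|r_k(z)|\lesssim\mathbb EY_k+\mathbb E[|\bar G_1-\bar G_2|\langle V\rangle_p]\lesssim\mathcal E(2^{-k}).$$

For $t\ge1$ let $\Omega(t)=\sum_{k\ge0}4^{-k}\min\{1,(2^{kd}/t)^{1/2}\}$. This is of order $t^{-1/2}$, $t^{-1/2}\log(2t)$ or $t^{-2/d}$, according as $d\le3$, $d=4$ or $d\ge5$. Summing over $k$, and using Lemma C.3 for the first term of $\Delta$,
$$\mathbb E\Delta\lesssim B+\sqrt h\,\Omega(N)+(B\sqrt h)^{1/2}\,\Omega(\sqrt h\,N).$$
In each case of (5), both $\sqrt h\,\Omega(N)$ and $\sqrt h\,\Omega(\sqrt h\,N)^2$ are $\mathcal O(B)$. For $d\ge5$ this uses $\sqrt h\,N\ge\sqrt N$. The claim follows.

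**Step 2: the first bound at time $p+1$.** Put
$$U=\rho(u^I,u^J)^2\{V(u^I)+V(u^J)\}+\rho(u^J,v^J)^2V(u^J).$$
Lemma C.2 gives $\mathbb E[U\mid\mathcal F_p]\lesssim\Delta+\langle\rho^2V\rangle_p$. Separating the cases $|u^I-u^J|\le1$ and $|u^I-u^J|>1$ shows that
$$\{\rho(u^I,v^J)^2+\rho(u^J,v^J)^2\}V(u^I)\lesssim U.$$
Now apply (7) and Step 1.

**Step 3: the conditional mean in the second bound.** Let $[f]_\kappa\le1$. For all vectors $z,z'$,
$$|\chi(z+z')-\chi(z)-\chi(z')|\lesssim|\chi(z)|^2+|\chi(z')|^2 .$$
As $[Tf]_\kappa\lesssim1$, it follows that
$$\chi(u^I-v^J)\cdot Tf(u^I)=\chi(u^I-u^J)\cdot Tf(u^I)+\chi(u^J-v^J)\cdot Tf(u^J)+\mathcal O(U).$$
The mean of the first term on the right is bounded by Lemma C.2. In the second term, $J$ has probabilities $G_p(v^j)/(N\bar G_2)$, and $G_p(v^j)=G_p(u^j)+\mathcal O(\rho)$. Combining this with Lemma B.2,
$$\mathbb E[\langle\chi(u-v)\cdot f(u)\rangle_{p+1}\mid\mathcal F_p]=\bar G_2^{-1}\langle\chi(u-v)\cdot(G_pTf)(u)\rangle_p+R(f).$$
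Here $R$ is linear and, simultaneously for all $f$,
$$|R(f)|\lesssim[f]_\kappa\{h\langle V\rangle_p+\langle\rho^2V\rangle_p+\Delta\}.$$

Applying this to signed sums of the $f_z$ gives $\mathbb E\sum_z|R(f_z)|\lesssim B/s$. The fields $G_pTf_z$ are a bounded multiple of an $(s,\kappa)$-family. Indeed, $G_pT$ is linear and bounded for $[\cdot]_\kappa$, and
$$\sum_ze^{|z|}|Tf_z(x)|\le\mathbb E[|\nabla X_1^x|V(X_1^x)]\lesssim V(x).$$
By the induction hypothesis, the conditional means contribute $\mathcal O(\mathcal E(s))$.

**Step 4: the fluctuation in the second bound.** Split $\chi(u-v)\cdot f_z(u)$ according to the mark. Let $\pi$ be $\iota$ or $1-\iota$. Let $M_z$ be $\langle\pi\chi(u-v)\cdot f_z(u)\rangle_{p+1}$ minus its conditional mean. The marked pairs are conditionally i.i.d., so
$$\mathbb E\sum_z|M_z|\le\Big(\sum_ze^{-|z|}\Big)^{1/2}\Big(\sum_ze^{|z|}\mathbb EM_z^2\Big)^{1/2}\lesssim\Big(\frac{\mathbb E\langle\pi\rho^2V^2\rangle_{p+1}}{Ns^d}\Big)^{1/2}.$$
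For $\pi=1-\iota$, Lemma C.3 bounds this by the second term of $\mathcal E(s)$. For $\pi=\iota$, Step 2 bounds it by $(B/(Ns^d))^{1/2}$. In that case one also has
$$\mathbb E\sum_z|M_z|\le2\mathbb E\langle\iota\rho V\rangle_{p+1}\le2\big(\mathbb E\langle\iota V\rangle_{p+1}\,\mathbb E\langle\rho^2V\rangle_{p+1}\big)^{1/2}\lesssim(B\sqrt h)^{1/2}.$$
The smaller of these two bounds is the third term of $\mathcal E(s)$. $\square$

### C.3 Results for Transport Resampling

*Proof of Theorem 4.3(b).* Let $\mu$ be one of the weighted clouds at time $p$, and $\nu$ the filter that it approximates. The distance between them is bounded by the Fourier argument of [5].

The density of $\nu$ is bounded below, and for such a measure $\mathcal W_2(\mu,\nu)\lesssim\|\mu-\nu\|_{\dot H^{-1}}$ [25]. Apply this after smoothing both measures by the heat kernel at time $t=N^{-2/d}$, which moves each by $\mathcal O(\sqrt t)$. By (9), each Fourier coefficient of $\mu-\nu$ has second moment $\mathcal O(1/N)$. Hence, uniformly in $p$,
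$$\mathbb E\,\mathcal W_2(\mu,\nu)^2\lesssim t+\frac1N\sum_{k\in\mathbb Z^d\setminus\{0\}}|k|^{-2}e^{-ct|k|^2}\lesssim N^{-2/(d\vee2)}\log N .$$
By (10) and compactness, $\mathcal W_2(\widehat\eta_p^{\,l},\widehat\eta_p^{\,l-1})^2\lesssim h$. The triangle inequality, (2) and (7) with $\kappa=0$ give $\sup_p\mathbb E\langle\rho^2\rangle_p\lesssim B$. Lemma C.1 completes the proof. $\square$

## D Lower Bounds

Let $\Sigma(u,v)^2=\operatorname{var}\{\varphi(X_1^{l,u})-\varphi(X_1^{l-1,v})\}$. With the particles and indices of time $n-1$,
$$N\mathcal V_{l,n}=\mathbb E\,\frac1N\sum_k\Sigma(u^{I^k},v^{J^k})^2.\tag{13}$$

### D.1 Fixed Horizon

*Proof of Theorem 4.4(a).* The weights are at least $g^{-2}/N$. By (1), the expected fraction of resampled fine particles in a set $\mathcal K$ at time $p$ is at least $g^{-2p}\mathbb P(X_p^{l,x_0}\in\mathcal K)$. Fix a closed ball $\mathcal K$ for which this is bounded below, uniformly in $l$ and $p\le n$.

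The coarse path is a function of the coarse increments. So Lemma B.3, with $\psi=\varphi$, gives $\Sigma(u,v)^2\gtrsim h$ for $u\in\mathcal K$ and all $v$. Hence $N\mathcal V_{l,n}\gtrsim h$.

Let $Y$ be the centred gradient in Assumption 4.1(ii), and put $\Theta(x)=\mathbb E[Y\varphi(X_1^x)]$. This map is $C^1$ and Lipschitz, and its derivative at $x_*$ is the covariance of $Y$. It is therefore bi-Lipschitz on a ball $\mathcal N$ centred at $x_*$. If $Z$ has a bounded density, then
$$\sup_y\mathbb P(Z\in\mathcal N,\ |\Theta(Z)-y|\le s)\lesssim s^d.\tag{14}$$
By strong convergence, $|\Theta(u)-\Theta(v)|\lesssim\Sigma(u,v)+\sqrt h$. Together with $N\mathcal V_{l,n}\gtrsim h$, this gives
$$N\mathcal V_{l,n}\gtrsim\mathbb E\,\frac1N\sum_k|\Theta(u^{I^k})-\Theta(v^{J^k})|^2.\tag{15}$$

Call an index $i$ *good* if

1. $u^i\in\mathcal N$ and $N|w_1^i-w_2^i|\ge c_1\sqrt h$;
2. $|\Theta(u^i)-\Theta(x)|>s$ for all $x\in\{u^j,v^j:j\ne i\}$.

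Condition on $\widehat{\mathcal F}_{n-2}$, so that the pairs are independent, and let the parent of $u^i$ lie in $\mathcal K$. Replace $u^i$ by the copy of Lemma B.3, with $\psi=G_{n-1}$. This changes neither $w_2^i$ nor the law of the configuration.

For $N\ge2$, the derivative of $Nw_1^i$ with respect to $G_{n-1}(u^i)$ is bounded below. On the event of Lemma B.3, at least one of the two configurations therefore satisfies condition 1, if $c_1$ is small. So condition 1 has probability bounded below.

By (14), the probability that $u^i\in\mathcal N$ and condition 2 fails is $\mathcal O(Ns^d)$. With $s=c_2N^{-1/d}$ and $c_2$ small, the expected number of good indices is of order $N$.

Call a resampled pair *long* if $|\Theta(u^I)-\Theta(v^J)|\ge s/2$, and let $i$ be good. There are two cases.

- If $|\Theta(u^i)-\Theta(v^i)|\ge s/2$, every pair with $I=i$ is long. By (1), their conditional expected number is $Nw_1^i\ge g^{-2}$.
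- Otherwise every pair with exactly one index equal to $i$ is long. Their number is at least $|\#\{k:I^k=i\}-\#\{k:J^k=i\}|$. By (1), its conditional expectation is at least $c_1\sqrt h$.

Each pair is counted at most twice. So (15) gives $N\mathcal V_{l,n}\gtrsim\sqrt h\,s^2$, as required. $\square$

*Proof of Proposition 4.1.* All three schemes are within $\mathcal O(\sqrt h)$ in $\mathbb L_2$ of the exact solution with the same start and the same $W$ [13]. Let $x^i$ be this solution at time $1$ for the $i$th triple, and let $(I^k,\bar I^k,J^k)$ be the resampled indices. Taking covariances with $Y$ as above, and using (1) and the bound on the weights,
$$N\mathcal V_{l,2}+h\gtrsim\mathbb E\,\frac1N\sum_k\big|\tfrac12\Theta(x^{I^k})+\tfrac12\Theta(x^{\bar I^k})-\Theta(x^{J^k})\big|^2 .$$

Call $i$ good if $x^i\in\mathcal N$, $N|w_1^i-w_2^i|\ge c_1\sqrt h$, and the modulus above exceeds $s$ for every non-constant index triple containing $i$. The first two conditions have probability bounded below, by the preceding argument applied to a smaller ball.

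At most $3N^2$ non-constant triples contain $i$, and in each of them $\Theta(x^i)$ has a coefficient of modulus at least $1/2$. By (14), the choice $s=c_2N^{-2/d}$ leaves of order $N$ good indices on average. By (1), each good index belongs on average to at least $c_1\sqrt h$ non-constant resampled triples. Each triple is counted at most three times, and the bound follows. $\square$

### D.2 All Times

*Proof of Theorem 4.4(b).* Here $\rho$ is the supremum distance on the torus, and $\mathcal N$ is the cube of Section 5.2. The constants $c_d,C_d,q$ depend only on $d$. Other constants may depend on $\lambda$ and $R$. The *linear model* has drift $\lambda x$ on all of $\mathbb R^d$. Its solution at time $1$ is Gaussian, with mean $\Lambda x$ and identity covariance.

**Step 1: the weak error.** In the linear model, each coordinate of the Euler scheme has variance
$$\sigma^2\,\frac{(1+\lambda h)^{2/h}-1}{2\lambda+\lambda^2h}\le\frac1{1+\lambda h/2}.$$
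For the non-periodic $\varphi_0$ and a standard Gaussian $Z$, the function $t\mapsto\mathbb E\varphi_0(tZ)$ is decreasing, with negative derivative at $1$. The weak error of the linear model is thus at least $ch$, with $c$ independent of $R$.

The two models agree until a path leaves $[-R,R]^d$. Their strong errors are $\mathcal O(h)$ uniformly in $R$, because the drift vanishes at $0$ and its first two derivatives are bounded uniformly in $R$. So the weak errors differ by $\mathcal O(h\,\mathbb P(\text{exit})^{1/2})$. Once $\lambda$ is fixed, a large $R$ gives the first claim.

**Step 2: expansion.** The drift points away from $0$ on $[-R,R]$. A coordinate can pass from outside $(-2,2)$ into $[-1,1]$ only if $\sigma W$ oscillates by at least $1$. This has probability $o(1/\Lambda)$ as $\lambda\to\infty$. Comparison with the linear model gives, for large $\lambda$,
$$\sup_x\mathbb P(X_1^x\in2\mathcal N)\le C_d\Lambda^{-d},\qquad\inf_{u\in\mathcal N}\mathbb P(E_u)\ge2c_d\Lambda^{-d}.\tag{16}$$
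Here $E_u$ is the event that $X^u$ stays in $[-2,2]^d$ and ends in $\frac12\mathcal N$.

The flow of each coordinate preserves the cyclic order. So on $E_u$, if $\rho(u,v)\ge t$ with $t\le1/\Lambda$, then $\rho(X_1^u,X_1^v)\ge\Lambda t$.

Choose $M\ge1$ so that the two Euler errors add up to more than $Mh$ with probability at most $c_d\Lambda^{-d}$. Let $l$ be large and $Mh\le t\le1/\Lambda$. If $u\in\mathcal N$ and $\rho(u,v)\ge t$, the moved pair satisfies
$$\mathbb P(u'\in\mathcal N,\ \rho(u',v')\ge\Lambda t/2)\ge c_d\Lambda^{-d}.\tag{17}$$

**Step 3: an initial separation.** For large $l$, all $u\in\mathcal N$ and all $v$,
$$\mathbb P(u'\in\mathcal N,\ \rho(u',v')\ge Mh)\ge c.\tag{18}$$
To see this, let $E$ be the event that the linear Euler scheme with step $2h$, started at $u$, stays in $[-\frac52,\frac52]^d$ and ends in $\frac34\mathcal N$. By (16) its probability is bounded below. Both $E$ and $v'$ are determined by the coarse increments.

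Consider now the linear scheme with step $h$, started at $u$. The two increments within a coarse step enter its end point with coefficients in the ratio $1+\lambda h$. Given the coarse increments, the end point is therefore Gaussian, with standard deviations of order $h$. It is at distance at least $Mh$ from $v'$ with conditional probability bounded below. On $E$, apart from an event of probability $o(1)$, this end point equals $u'$ and lies in $\mathcal N$. This proves (18).

**Step 4: resampling cannot undo the expansion.** Let $s=c_0N^{-1/d}$. The transition densities are bounded, so $c_0\le1/\Lambda$ can be chosen such that $N$ moved particles all avoid a given ball of radius $s$ with probability at least $3/4$. The range of $N$ in the theorem is chosen so that $N\ge\Lambda^d$ and $s/h$ is at least a large constant; in particular $s\ge Mh$. With the weights of time $p$, define
$$m_p(t)=\mathbb E\sum_iw_1^i\,\mathbf 1\{u_p^i\in\mathcal N,\ \min_j\rho(u_p^i,v_p^j)\ge t\}.$$
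By (1), on average at least $Nm_p(t)$ resampled pairs have $u\in\mathcal N$ and $\rho(u,v)\ge t$, however the partners are assigned.

Let $Mh\le t\le s$ and $y_{p+1}=1$. Each such pair realizes the event in (17) with probability at least $c_d\Lambda^{-d}$. The other pairs move independently of it. With probability at least $3/4$, none of their coarse particles lands within $s$ of $u'$. By (16), (8) and Markov's inequality, with probability at least $3/4$ the sum of $G$ over their fine particles is at most $4(C_d+2)N\Lambda^{-d}$.

When all three events occur, $u'$ has weight at least $\Lambda^d/\{(4C_d+9)N\}$. The powers of $\Lambda$ cancel, so for some $q\in(0,1)$ depending only on $d$,
$$m_{p+1}(\min\{\Lambda t/2,s\})\ge q\,m_p(t).$$

The transition densities and the scaled weights $Nw_1^i$ are bounded below. So at all times a fixed expected fraction of the resampled fine particles lies in $\mathcal N$. The same argument, with (18) in place of (17), gives $m_p(Mh)\ge c$ for every $p\ge2$.

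Fix $\lambda$ so large that $\log(1/q)\le\zeta\log(\Lambda/2)$. At the end of a run of $\lceil\log(1/h)/\log(\Lambda/2)\rceil$ ones after time $2$,
$$m_p(s)\gtrsim h^\zeta.\tag{19}$$

**Step 5: from distance to variance.** Consider one coordinate, and the $C^1$ map from the circle to $\mathbb L_2$ given by
$$\Psi(x)=\varphi_0(X_1^x)-\mathbb E\varphi_0(X_1^x).$$
Its derivative never vanishes, since $\varphi_0'(X_1^x)\partial_xX_1^x$ takes both signs.

The map is also injective. Otherwise $\varphi_0(X_1^x)-\varphi_0(X_1^{x'})$ is almost surely constant for some $x\ne x'$. The noise is additive, so by continuity it equals this constant for every continuous driving path. The two solutions never meet, and $0$ is the unique maximum of $\varphi_0$. Steering $X_1^x$ to $0$ shows that the constant is positive, while steering $X_1^{x'}$ to $0$ shows that it is negative.

By compactness $\Psi$ is bi-Lipschitz. The coordinates are independent and the strong error is $\mathcal O(h)$, so $\Sigma(u,v)\ge c\rho(u,v)-Ch$. As $s/h$ is large, (13) and (19) give $N\mathcal V_{l,p+1}\gtrsim h^\zeta s^2$. $\square$
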